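# The Approximation Threshold of OSPF Weight Setting with Convex Link Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In OSPF routing, the operator assigns weights to the links, and each router divides its traffic equally among the next links on shortest paths. Fortz and Thorup measured a weight setting by a sum of piecewise linear link costs, and proved that this cost is NP-hard to approximate within a factor 3.1. We raise 3.1 to any constant below 5000. This is best possible unless P = NP, since unit weights achieve the factor 5000. The hardness holds for a single demand in a symmetric network of degree three with equal capacities.

More generally, let a link of capacity $c$ and load $l$ cost $c\varphi(l/c)$, where $\varphi$ is a fixed convex, strictly increasing function with $\varphi(0)=0$. We show that the approximation threshold is the ratio between the limiting slopes of $\varphi$ at infinity and at zero. If this ratio is infinite, every constant factor is NP-hard. For directed networks on $n$ nodes, with weights up to $n$ allowed, the hardness persists when the algorithm is given $n^{\Omega(1)}$ times more capacity than the optimum.

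**Keywords:** traffic engineering, shortest path routing, even splitting, hardness of approximation

## 1. Introduction

An operator running Open Shortest Path First (OSPF) controls the routes only through the link weights. Fortz and Thorup [5, 6] showed that local search often finds weights that perform almost as well as an unrestricted routing. They also showed that good weights need not exist, and that approximating the best weights is NP-hard. Their hardness factor, however, is more than a thousand times smaller than the guarantee obtained by making all weights equal. We close this gap.

### 1.1. The general routing problem

An instance consists of a directed network $G=(N,A)$ with $n$ nodes, positive capacities $c_a$, and demands $D(s,t)$ between pairs of nodes. A general routing is any multi-commodity flow that meets the demands. If it puts load $l_a$ on arc $a$, its cost is

$$\Phi=\sum_{a\in A}c_a\,\varphi(l_a/c_a).$$

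The least possible cost is written $\Phi_{\rm OPT}$. Throughout, a *cost function* is a fixed convex, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$.

At utilization $z>0$, an arc charges $\sigma(z)=\varphi(z)/z$ per unit of flow. By convexity, $\sigma$ is nondecreasing. In particular, raising capacities never raises the cost of a routing. The extreme slopes of $\varphi$ are

$$\alpha=\lim_{z\to0}\sigma(z),\qquad \beta=\lim_{z\to\infty}\sigma(z).$$

We set $\beta/\alpha=\infty$ if $\alpha=0$ or $\beta=\infty$.

The cost function of [6], which we call $\varphi_0$, has slopes $1,3,10,70,500,5000$ and breakpoints $1/3,\ 2/3,\ 9/10,\ 1,\ 11/10$. It has $\alpha=1$, $\beta=5000$, and

$$\sigma(z)=1\quad\text{for }z\le \tfrac13,\qquad \sigma(z)=5000-\frac{16318}{3z}\quad\text{for }z\ge\tfrac{11}{10}.\tag{1}$$

### 1.2. The OSPF weight setting problem

A *weight setting* gives each arc a positive integer weight. Each node divides its traffic for a destination equally among those outgoing arcs that begin a shortest path to that destination. The problem is to find weights minimizing $\Phi$, and the minimum is written $\Phi_{\rm OptOSPF}$. We put no upper limit on the weights, but we state which weights each result needs.

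A network is *symmetric* if its arcs come in opposite pairs of equal capacity. The *degree* of a node is its number of neighbors. We call an instance *plain* if

- it has a single demand;
- all degrees are at most three;
- all capacities are equal if $\beta<\infty$, and they take at most two values if $\beta=\infty$.

### 1.3. Our results

We ask whether any efficient method of choosing weights has a better worst-case guarantee than setting all weights to 1. Unit weights are within a factor $\beta/\alpha$ of the optimum. We prove that, for every nonlinear cost function, every constant factor below $\beta/\alpha$ is NP-hard, already on plain symmetric instances.

For $\varphi_0$, this replaces the factor 3.1 of [6, Theorem 3] by $5000-\varepsilon$. For the class of costs in [6, Theorem 4], it replaces $0.72+\beta/(38\alpha)$ by $\beta/\alpha-\varepsilon$, and weakens the assumption $\beta\ge52\alpha$ to $\beta>\alpha$.

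The reduction shows that it is hard to tell the best behavior of OSPF from the worst. In one case, weights 1 and 2 come within a factor $1+\varepsilon$ of the optimal general routing. In the other, every weight setting is off by any prescribed constant below $\beta/\alpha$.

For directed networks with weights up to $n$, we obtain polynomial bounds. The factor $5000-n^{-\Omega(1)}$ is NP-hard for $\varphi_0$, even if the algorithm may multiply all capacities by $n^{\Omega(1)}$.

### 1.4. Technical contributions

When $\beta$ is finite, an overloaded arc charges at most $\beta$ per unit, however severe the overload. One badly congested arc is therefore not enough. To reach $\beta/\alpha$, *almost all* of the load must lie on badly congested arcs.

We start from a gadget in which it is hard to spread the flow equally over certain arcs, and we substitute the gadget recursively for these arcs. Recursive substitution was used for OSPF by Chiesa, Kindler and Schapira [3]; see also Giroire, Pérennes and Tahiri [7]. Our contribution is a potential function that controls almost all of the load, even when flow may travel backwards. The idea that a square-root potential turns a repeated small imbalance into concentration goes back to Kakutani's theorem on product measures [9].

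We then construct two gadgets. The first is directed and has only four distinguished arcs, so a recursion of logarithmic depth has polynomial size. It gives the threshold $\beta/\alpha$ without the PCP theorem. The second works in symmetric networks. It uses even splitting to restrict the flow along a path to three possible values.

### 1.5. Related work

To our knowledge, 3.1 was the best published hardness factor for $\varphi_0$. Chiesa et al. [3] ruled out every constant factor for max-utilization and throughput, and also for a sum of exponential link costs. Giroire et al. [7] ruled out every constant factor for the throughput of a single commodity. These results do not determine the threshold for costs with bounded slopes, where a constant factor is achievable. Our theorem for $\beta/\alpha=\infty$ extends the one for exponential costs to every cost function with an infinite slope ratio.

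When shortest paths must be unique, Bley [2] proved hardness within $n^{1-\varepsilon}$ for max-utilization. Weight setting combined with waypoints is studied in [1, 10].

Our reductions start from the two disjoint paths problem [4] and from bounded three-dimensional matching [11]. The former is a standard source of polynomial gaps in routing; see for example [8, 12].

### 1.6. Contents

Section 2 gives the upper bounds, and Section 3 states the hardness results. Section 4 develops the amplification, and Section 5 concludes. The two gadgets, which complete the proofs, are in Appendix A.

## 2. Gap between general routing and OSPF

Let $\Phi_{\rm Unit}$ be the cost of the OSPF routing with unit weights. The first bound below was observed for $\varphi_0$ in [5].

**Lemma 1.** *If $\beta/\alpha<\infty$, every instance satisfies $\Phi_{\rm Unit}\le(\beta/\alpha)\Phi_{\rm OPT}$. For $\varphi_0$, an instance with one demand and equal capacities satisfies $\Phi_{\rm Unit}\le(5000-1/|A|)\Phi_{\rm OPT}$.*

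**Proof:** Unit weights use only paths with the fewest arcs, so they minimize $\sum_a l_a$ over all general routings. Every routing has $\alpha\sum_a l_a\le\Phi\le\beta\sum_a l_a$. This gives the first bound.

For the second, scale the capacities to 1. Let the demand be $D$, and let $d$ be the hop distance from its source $s$ to its destination. No OSPF load exceeds $D$, so $\Phi_{\rm Unit}\le dD\sigma(D)$.

For $0\le i<d$, the arcs from nodes at distance $i$ from $s$ to nodes at distance $i+1$ carry at least $D$ in any routing. These $d$ sets are disjoint, so convexity gives $\Phi_{\rm OPT}\ge dD\sigma(D/|A|)$.

The ratio is thus at most $\sigma(D)/\sigma(D/|A|)$. If $D\le2|A|$, this is at most $\sigma(2|A|)<5000-1/|A|$ by (1). Otherwise it is at most $5000/\sigma(2)<3$. □

## 3. Complexity

We begin with the result for the cost function of Fortz and Thorup.

**Theorem 2.** *Consider the cost function $\varphi_0$ and instances with one demand, equal capacities and degrees at most three.*

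*(a) For every constant $0<\varepsilon<1$, approximating the best weight setting within a factor $5000-\varepsilon$ is NP-hard, even in symmetric networks.*

*(b) There is a constant $\rho'>0$ such that, in directed networks with weights up to $n$ allowed, the factor $5000-n^{-\rho'}$ is NP-hard.*

By Lemma 1, part (a) is best possible, and only the exponent can be improved in part (b), unless P = NP. Theorem 2 follows from two results on general cost functions. In both, $\Phi_{\rm OPT}$ refers to the original capacities.

**Theorem 3.** *Fix a cost function and constants $\varepsilon>0$, $\kappa\ge1$ and $R$ with $1+\varepsilon<R<\beta/\alpha$. For plain symmetric instances, it is NP-hard to distinguish between the following cases.*

*(i) Some weights in $\{1,2\}$, equal on opposite arcs, have cost at most $(1+\varepsilon)\Phi_{\rm OPT}$.*

*(ii) Every weight setting has cost more than $R\,\Phi_{\rm OPT}$, even after all capacities are multiplied by $\kappa$.*

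*Approximating the best weight setting within any constant factor below $\beta/\alpha$ is NP-hard on these instances. The same statements hold for plain acyclic instances.*

**Theorem 4.** *There is an absolute constant $\rho>0$ with the following property. Fix a nonlinear cost function and a rational $u>0$. For plain instances, with $n$ larger than any prescribed constant, it is NP-hard to distinguish between the following cases.*

*(i) Some weights in $\{1,\dots,n\}$ have cost at most $(1+n^{-\rho})\Phi_{\rm OPT}$.*

*(ii) Even after all capacities are multiplied by $n^\rho$, every weight setting has cost more than*

$$(1-n^{-\rho})\,\frac{\sigma(un^\rho)}{\sigma(u)}\,\Phi_{\rm OPT}.$$

**Proof that Theorems 3 and 4 imply Theorem 2:** Part (a) is Theorem 3 with $\beta/\alpha=5000$. For part (b), take $u=1/3$ in Theorem 4. By (1), the ratio between the bounds in (ii) and (i) is $5000-O(n^{-\rho})$, which exceeds $5000-n^{-\rho/2}$ for large $n$. For $\varphi_0$, both $\Phi_{\rm OPT}$ and the cost of given weights can be computed in polynomial time. An algorithm with factor $5000-n^{-\rho/2}$ would therefore separate the two cases. □

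Finally, we give the result under the hypothesis of [6, Theorem 4], where the arc costs need not have a common shape.

**Theorem 5.** *Fix constants $0<\alpha<\beta$. Let each arc $a$ have a nonnegative cost $\Psi_a$, with $\Psi_a(l)\le\alpha l$ for $l\le c_a$, and $\Psi_a(l)\ge\alpha c_a+\beta(l-c_a)$ for $l>c_a$. Then it is NP-hard to find weights minimizing $\sum_a\Psi_a(l_a)$ within any constant factor below $\beta/\alpha$.*

Theorems 3, 4 and 5 are proved in Appendix A, using the tools of the next section.

## 4. Amplifying an imbalance

### 4.1. Gadgets

A *gadget* $H$ is a directed graph of degree at most three, without isolated nodes, with a source $s$ and a destination $t$. The only arc at $s$ leaves it, and the only arc at $t$ enters it.

The gadget has $\lambda$ disjoint *layers*, each consisting of $W$ arcs called *gates*. Each layer is a directed cut: it is the set of arcs leaving some node set that contains $s$, omits $t$, and is entered by no arc. The remaining arcs are *connectors*.

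A gadget is *graded* if its nodes have integer levels, every arc goes from a level to the next, and each layer consists of all arcs between two consecutive levels.

A *flow* $f$ assigns a real number to each arc, with conservation at all nodes other than $s$ and $t$. A negative number means that the arc is used backwards. The *value* of $f$ is the flow on the arc at $s$. It equals the sum of $f$ over any layer. We use the following terms.

- A flow is *acyclic* if there is no directed cycle when each arc with nonzero flow is oriented in the direction of its flow and the other arcs are deleted.
- A flow is *even* if, at each node, all positive amounts leaving the node are equal.
- A flow is *balanced* if it is nonnegative, acyclic, and equal to 1 on every gate.

A gadget is used in one of two modes. In *symmetric mode*, all acyclic even flows are *admissible*. In *directed mode*, only the nonnegative ones are.

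For $0<\eta,\delta<1$, we call $H$ *$(\eta,\delta)$-skew* if, for every admissible flow $f$ and every $\theta>0$, at least $\delta\lambda W$ gates $e$ satisfy $|f_e-\theta|>\eta\theta$.

Let $H_0$ be a single gate. To obtain $H_k$, replace every gate of $H$ by a copy of $H_{k-1}$, identifying the source and destination of the copy with the tail and head of the gate. Since sources and destinations have degree one, degrees remain at most three.

A layer of $H$ together with a layer of $H_{k-1}$ determines a layer of $H_k$. Thus $H_k$ is a gadget with $\lambda^k$ layers of $W^k$ gates each. It is graded if $H$ is.

### 4.2. The potential

For $b>0$ and real $y$, define

$$\psi_b(y)=\left(\sqrt{b+\max(y,0)}-\sqrt b\right)^2 .$$

Note that $\psi_b(y)=b\,\psi_1(y/b)$. For a flow of value $\nu$, convexity alone bounds the sum of $\psi_b$ over the gates from below by $\lambda\psi_{Wb}(\nu)$. In a skew gadget we gain a fixed factor in the parameter, at every scale $b$.

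**Lemma 6.** *Let $H$ be $(\eta,\delta)$-skew, and put $\gamma=1-\delta\eta^2/9$. For every admissible flow $f$ of value $\nu$ and every $b>0$,*

$$\sum_{e\ {\rm gate}}\psi_b(f_e)\ \ge\ \lambda\,\psi_{\gamma Wb}(\nu).$$

**Proof:** The claim is trivial if $\nu\le0$, so let $\nu>0$. By scaling $f$, we may assume $b=1$. Put

$$\theta=\frac{\nu}{\gamma W},\qquad r=\sqrt{1+\theta},\qquad Q=\frac{(r-1)^2}{r},\qquad \ell(y)=\Big(1-\frac1r\Big)y-Q.$$

Expanding the squares gives

$$\psi_1(y)-\ell(y)=\frac{(\sqrt{1+y}-r)^2}{r}\qquad\text{for }y\ge0.\tag{2}$$

For $y<0$ we have $\psi_1(y)-\ell(y)\ge Q$. Hence $\psi_1\ge\ell$ everywhere, with equality at $\theta$.

We claim that

$$\psi_1(y)-\ell(y)\ge\eta^2Q/9\qquad\text{whenever }|y-\theta|\ge\eta\theta.\tag{3}$$

This is clear for $y<0$. For $y\ge0$, the right side of (2) grows as $y$ moves away from $\theta$, so it suffices to check $y=(1\pm\eta)\theta$. There $\sqrt{1+y}\le2r$. Since $\theta=(r-1)(r+1)$, we get

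$$\big|\sqrt{1+y}-r\big|=\frac{\eta\theta}{\sqrt{1+y}+r}\ge\frac{\eta\theta}{3r}\ge\frac{\eta(r-1)}3 .$$

With (2), this proves (3).

The flows on the $\lambda W$ gates sum to $\lambda\nu$, and (3) applies to at least $\delta\lambda W$ of them. Therefore

$$\sum_e\psi_1(f_e)\ \ge\ \lambda\Big(1-\frac1r\Big)\nu-\lambda WQ+\frac{\delta\eta^2}{9}\lambda WQ\ =\ \lambda\gamma W\,\ell(\theta).$$

Finally, $\gamma W\ell(\theta)=\gamma W\psi_1(\theta)=\psi_{\gamma W}(\nu)$. □

**Lemma 7.** *Let $H$ and $\gamma$ be as in Lemma 6, and put $K=\gamma^{-k/5}$. Every admissible flow $f$ of value $W^k$ in $H_k$ satisfies*

$$\sum_{e\ {\rm gate}:\ f_e>K}f_e\ \ge\ (1-3/K)\,(\lambda W)^k.$$

**Proof:** We first show by induction on $k$ that every admissible flow of any value $\nu$ in $H_k$ satisfies

$$\sum_{e\ {\rm gate}}\psi_b(f_e)\ \ge\ \lambda^k\,\psi_{(\gamma W)^kb}(\nu)\qquad\text{for all }b>0.\tag{4}$$

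For $k=0$ this is an equality. Let $k\ge1$. For a gate $e$ of $H$, the restriction of $f$ to the copy of $H_{k-1}$ replacing $e$ is admissible. Call its value $\bar f_e$, and let $\bar f=f$ on the connectors of $H$.

The first and last arcs of the copy both carry $\bar f_e$, so $\bar f$ is an even flow of value $\nu$ in $H$. It is nonnegative if $f$ is. It is also acyclic: a copy with $\bar f_e\ne0$ contains a flow path between its ends in the direction of $\bar f_e$, so a cycle of $\bar f$ would give a cycle of $f$. Thus $\bar f$ is admissible.

By induction, the copy replacing $e$ contributes at least $\lambda^{k-1}\psi_{b'}(\bar f_e)$, where $b'=(\gamma W)^{k-1}b$. Applying Lemma 6 to $\bar f$ and $b'$ gives (4).

Now take $\nu=W^k$ and $b=K^3$, so that $\gamma^kb=K^{-2}$. For $z>0$,

$$\psi_z(1)=1+2z-2\sqrt{z+z^2}\ge1-2\sqrt z.$$

The right side of (4) is therefore $(\lambda W)^k\psi_{K^{-2}}(1)\ge(1-2/K)(\lambda W)^k$.

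For $y\ge0$ we have

$$\psi_b(y)=\frac{y^2}{(\sqrt{b+y}+\sqrt b)^2}\le\min\Big(y,\frac{y^2}{4b}\Big).$$

So a gate with $f_e\le K$ contributes at most $1/(4K)$ to the left side of (4), and any other gate contributes at most $f_e$. There are $(\lambda W)^k$ gates, and the lemma follows. □

### 4.3. From gadgets to instances

Let $H$ have $h$ arcs. Given positive integers $k,L$ and a rational $u>0$, we build an instance $I(H,k,L,u)$ as follows.

Replace each gate of $H_k$ by a path of $L$ arcs of capacity 1. We call these arcs *gate arcs*. Their number is

$$M=(\lambda W)^kL.$$

There is one demand, of size $uW^k$, from $s$ to $t$. In the *wide version*, the connectors have capacity $W^k$. In the *uniform version*, which we use only when $\beta<\infty$, they have capacity 1. In symmetric mode, we also add the reverse of each arc, with the same capacity.

The instance is plain if we take the uniform version for $\beta<\infty$ and the wide version otherwise. We do so unless stated otherwise.

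A connector with load at most $uW^k$ charges at most $B$ per unit, where $B=\sigma(u)$ in the wide version and $B=\beta$ in the uniform version. Put

$$\omega=\frac{B}{\sigma(u)}\cdot\frac{kh}{L}.$$

**Lemma 8.** *Suppose that $H$ has a balanced flow. Then the following hold for either version of $I(H,k,L,u)$.*

*(a) $M\varphi(u)\le\Phi_{\rm OPT}\le(1+\omega)M\varphi(u)$.*

*(b) If $H$ has an even balanced flow, some weights in $\{1,\dots,n\}$ have cost at most $(1+\omega)\Phi_{\rm OPT}$. They put load $u$ on each gate arc, at most $uW^k$ on each connector, at most $uMkh/L$ on all connectors together, and nothing on reverse arcs. If $H$ is graded, the weights can be taken in $\{1,2\}$ and equal on opposite arcs.*

*(c) If $H$ is $(\eta,\delta)$-skew and $K$ is as in Lemma 7, the loads of every weight setting satisfy*

$$\sum_{a\ {\rm gate\ arc}:\ l_a>uK}l_a\ \ge\ (1-3/K)\,uM.\tag{5}$$

*(d) Let $K\ge3$. After all capacities are multiplied by $\kappa$, any routing satisfying (5) has cost at least*

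$$\frac{1-3/K}{1+\omega}\cdot\frac{\sigma(uK/\kappa)}{\sigma(u)}\cdot\Phi_{\rm OPT}.$$

**Proof:** (a) The gate arcs form $\lambda^kL$ disjoint cuts with $W^k$ arcs each. In any routing, each cut carries at least $uW^k$, and so costs at least $W^k\varphi(u)$ by convexity. This proves the lower bound.

For the upper bound, we lift a balanced flow of $H$ to $H_k$ recursively. Multiply it by $W^{k-1}$, and use the lifted flow of $H_{k-1}$ inside each copy. The result is balanced, and it is even if the original flow is. Being acyclic, it puts at most $W^k$ on any arc.

Its total $C_k$ on the connectors satisfies $C_0=0$ and $C_k\le hW^k+\lambda WC_{k-1}$. Hence $C_k\le kh(\lambda W)^k=Mkh/L$. Multiply this flow by $u$, and call the resulting routing $f$. Its cost is at most

$$M\varphi(u)+BuMkh/L=(1+\omega)M\varphi(u).$$

(b) Now $f$ can be taken even. Call an arc *used* if $f$ is positive on it. By acyclicity and conservation, every used arc extends to a path of used arcs ending at $t$.

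It suffices to find weights such that, from any node carrying flow, the shortest paths to $t$ are exactly the paths of used arcs. Induction in topological order then shows that the OSPF routing is $f$.

Give the nodes carrying flow distinct numbers $\pi(v)\in\{0,\dots,n-1\}$ that decrease along used arcs, with $\pi(t)=0$. Give each used arc $(v,v')$ the weight $\pi(v)-\pi(v')$, and give all other arcs the weight $n$. A path of used arcs from $v$ to $t$ has weight $\pi(v)<n$, and every other path has weight at least $n$.

If $H$ is graded, so is the network before reverse arcs are added. In that case, give weight 1 to used arcs and their reverses, and weight 2 to all others. From a node $j$ levels before $t$, every path to $t$ has weight at least $j$. Equality holds exactly when the path consists of used arcs.

(c) In an OSPF routing, the distance to $t$ strictly decreases along every loaded arc. So there is no loaded cycle, and in particular no arc is loaded together with its reverse. Record the load of a reverse arc as negative flow on the original arc, and divide by $u$. The resulting flow is constant along each path of $L$ gate arcs. It thus defines an admissible flow of value $W^k$ in $H_k$, and Lemma 7 gives (5).

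(d) Each arc counted in (5) charges at least $\sigma(uK/\kappa)$ per unit. By (a), $uM\ge\Phi_{\rm OPT}/((1+\omega)\sigma(u))$. □

## 5. Conclusion

For every cost function with a finite slope ratio, unit weights have the best constant approximation factor achievable in polynomial time, unless P = NP. Any better guarantee for the local search of [6] must therefore rest on further properties of the instances. Symmetry, low degree, equal capacities and a small number of demands do not suffice, even together.

In the uniform version of our instances, the arc at the source carries the whole demand, so all weight settings have the same max-utilization. The total cost can thus be as hard as possible where max-utilization is trivial. On the other hand, the hardness does not depend on this overloaded arc. The proofs apply equally to the wide version, in which the good weights keep every utilization at most $u$.

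We do not know whether the threshold is still $\beta/\alpha$ in planar networks, or whether Theorem 4 holds in symmetric networks.

## Appendix A: NP-hardness proofs

By Lemma 8, we need gadgets that always have a balanced flow, have an even balanced flow for positive instances of an NP-hard problem, and are skew for negative instances. The directed gadget is simpler, and we treat it first.

### A.1. Directed networks

**Lemma 9** (Fortune, Hopcroft and Wyllie [4])**.** *Given a directed graph $J$ and four distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.*

We make three standard changes, none of which affects the answer.

1. If one of the two paths does not exist even on its own, replace the instance by a fixed negative one in which both exist but must share a node.
2. Delete isolated nodes, and attach new terminals so that the only arc at $s_i$ leaves it and the only arc at $t_i$ enters it.
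3. Replace every other node by a single arc, preceded by a binary tree collecting the entering arcs and followed by a binary tree distributing the leaving arcs. All degrees are now at most three.

To form $H$, add to $J$ the nodes $s,v,v',w$ and the connectors

$$(s,s_1),\quad(t_1,v),\quad(v,w),\quad(v,v'),\quad(v',s_2).$$

There is one layer of four gates. Gates $e_1$ and $e_2$ leave $w$, gate $e_3$ leaves $v'$, and gate $e_4$ leaves $t_2$. Their heads are the leaves of a new complete binary tree, directed towards its root. An arc joins the root to the destination $t$. Thus $\lambda=1$ and $W=4$.

**Lemma 10.** *The gadget $H$ has a balanced flow. If the disjoint paths exist, it has an even balanced flow. Otherwise it is $(1/4,1/4)$-skew in directed mode.*

**Proof:** Send four units from $s$ to $v$ through a path from $s_1$ to $t_1$. Split equally at $v$, $w$ and $v'$. Send the unit arriving at $s_2$ along a path to $t_2$ and then through $e_4$. Every gate carries one unit, which continues to $t$.

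If the two paths are disjoint, this flow is even and acyclic. In any case it becomes balanced after cancelling cycles, because no gate lies on a directed cycle.

Now suppose that the disjoint paths do not exist, and let $f$ be a nonnegative acyclic even flow. We claim that $f_{(v',s_2)}=0$. Otherwise, path decomposition gives a simple path from $s$ to $t$ through $(v',s_2)$. To reach $v'$, this path must cross $J$ from $s_1$ to $t_1$. It re-enters $J$ at $s_2$ and cannot visit $t_1$ again, so it leaves at $t_2$. This yields the two disjoint paths, a contradiction.

Suppose that all four gates have flow within $\theta/4$ of some $\theta>0$. The arcs $(v,w)$ and $(v,v')$ then carry the positive amounts $f_{e_1}+f_{e_2}$ and $f_{e_3}$. Since $f$ is even,

$$\tfrac54\theta\ \ge\ f_{e_3}=f_{e_1}+f_{e_2}\ \ge\ \tfrac32\theta,$$

which is impossible. So at least one of the four gates deviates from $\theta$ by more than $\theta/4$. □

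**Proof of Theorem 4:** For this gadget, $\gamma=575/576$. Thus $K=4^{\mu k}$, where $\mu=\frac15\log_4(576/575)<1$. We set $\rho=\mu/10$.

Let $k_0$ be a large constant, and let $k\ge k_0$ be least with $4^k\ge h$. Put $L=4^{3k}$, and take $I(H,k,L,u)$ in directed mode.

We have $kh\le4^{2k}$. The network has at most $4^k(kh+L)\le2\cdot4^{4k}$ arcs, so $L\le n\le4^{5k}$. Since $4^k=O(h)$, the construction takes polynomial time. Moreover,

$$K\ge n^{2\rho}\qquad\text{and}\qquad kh/L\le4^{-k}\le1/K.$$

If $k_0$ is large enough, it follows that

$$\omega+\frac3K\ \le\ \Big(\frac{B}{\sigma(u)}+3\Big)n^{-2\rho}\ <\ n^{-\rho}.$$

If the disjoint paths exist, Lemmas 10 and 8(b) give case (i). Otherwise, apply Lemma 8(c) and (d) with $\kappa=n^\rho$. We have $K/\kappa\ge n^\rho$ and

$$\frac{1-3/K}{1+\omega}\ge1-\frac3K-\omega>1-n^{-\rho},$$

which gives case (ii). □

### A.2. Symmetric networks

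An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$ of $m$ elements each, and a set of triples $T\subseteq X\times Y\times Z$. A *matching* is a set of disjoint triples. It is *perfect* if it has $m$ triples.

**Lemma 11** (Petrank [11])**.** *There is a constant $\delta_0>0$ such that the following is NP-hard. Given an instance in which every element lies in at most three triples, distinguish between the case that there is a perfect matching and the case that every matching has at most $(1-\delta_0)m$ triples.*

We take $\delta_0$ rational and at most $1/2$. We may also assume that the instance has a *fractional perfect matching*, that is, numbers $\xi_\tau\ge0$ for $\tau\in T$ that sum to 1 at each element.

Indeed, this can be tested by linear programming. If the test fails, the instance is negative, and we replace it by the four triples $(x_i,y_j,z_l)$ with $i,j,l\in\{0,1\}$ and $i+j+l$ even. Any two of these meet, so this instance is negative, and $\xi_\tau=1/2$ is a fractional perfect matching.

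**The core.** We first describe a graph in which some nodes have an *inlet* or an *outlet* of a given size. These will receive flow from $s$ and send flow to $t$, respectively.

There is a node for each element and for each triple. Put $d_v=2$ for $v\in X$, and $d_v=1$ for $v\in Y\cup Z$. Each $v\in X$ has an inlet of size $d_v$, and each $v\in Y\cup Z$ has an outlet of size $d_v$.

For each element $v$ and each triple $\tau$ containing it, we add a *filter* with four new nodes and five arcs:

$$\text{entry}\longrightarrow p\longrightarrow q\longrightarrow q'\longleftarrow p'\longrightarrow\text{exit}.$$

If $v\in X$, the entry is $v$ and the exit is $\tau$. Otherwise the entry is $\tau$ and the exit is $v$. The new nodes have the following attachments.

| Node | $p$ | $q$ | $q'$ | $p'$ |
|---|---|---|---|---|
| Attachment | inlet | outlet | outlet | inlet |
| Size | $d_v$ | $d_v$ | $2d_v$ | $2d_v$ |

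If $v$ lies in three triples, we attach two of its filters to an auxiliary node instead of $v$. One arc joins this node to $v$, directed away from $v$ if $v\in X$ and towards $v$ otherwise. Counting inlets and outlets, all degrees are now at most three.

The inlets have total size $2m+12|T|\le38m$, and so do the outlets. Let $W$ be the least power of two that is at least this total, so $W<76m$. We bring both totals up to $W$ by adding new nodes, each with one inlet and one outlet of size 1.

**The gadget.** An inlet of size $j\in\{1,2,4\}$ is a complete binary tree with $j$ leaves, directed towards its root, with an arc from the root to the core node. An outlet is the same with all arcs reversed.

The source $s$ has an arc to the root of a complete binary tree with $W$ leaves, directed away from the root. The first layer consists of $W$ gates matching these leaves to the inlet leaves. Likewise, the second layer matches the outlet leaves to the leaves of a complete binary tree directed towards its root, which has an arc to $t$. Thus $\lambda=2$.

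The part between the two layers is acyclic. Within it, no arc enters an inlet leaf or leaves an outlet leaf. We can therefore number its nodes increasingly along arcs, giving all inlet leaves the least number and all outlet leaves the greatest. Subdividing the arcs that skip numbers gives a graded gadget $H$ of polynomial size. Subdivision does not affect conservation, evenness or acyclicity, so we ignore it below.

**Lemma 12.** *The gadget $H$ has a balanced flow. If there is a perfect matching, it has an even balanced flow.*

**Proof:** Put one unit on each gate, so that the trees split equally and each inlet and outlet carries its size. Let $\xi$ be a fractional perfect matching. On the five arcs of the filter of $(v,\tau)$, from left to right, put

$$d_v\xi_\tau,\qquad d_v(1+\xi_\tau),\qquad d_v\xi_\tau,\qquad d_v(2-\xi_\tau),\qquad d_v\xi_\tau .$$

Flow is conserved at $p,q,q',p'$. It is conserved at $\tau$, which receives $2\xi_\tau$ and sends $\xi_\tau$ into each of two filters. The condition $\sum_{\tau\ni v}\xi_\tau=1$ gives conservation at $v$ and its auxiliary node. The flow is nonnegative and $H$ is acyclic, so the flow is balanced.

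If $\xi$ is a perfect matching, each element node and auxiliary node sends flow on at most one arc. When $\xi_\tau=0$, the nodes $q$ and $p'$ each use one outgoing arc. When $\xi_\tau=1$, each of them sends $d_v$ on both outgoing arcs. Triple nodes and tree nodes split equally, and all other nodes have at most one outgoing arc. So the flow is even. □

**Lemma 13.** *If every matching has at most $(1-\delta_0)m$ triples, then $H$ is $(1/25,\ \delta_0/456)$-skew in symmetric mode.*

**Proof:** Put $\eta=1/25$, and let $f$ be an even flow, possibly with negative entries. By scaling, we may assume $\theta=1$. Call a gate $e$ *bad* if $|f_e-1|>\eta$, and let $r$ be the number of bad gates.

Call an element *clean* if no bad gate is attached to its own inlet or outlet, or to those of its filters. Each gate concerns at most one element, so at most $r$ elements are not clean. If an inlet or outlet of size $j$ has no bad gate, the arc joining it to the core has flow within $j\eta$ of $j$. In particular, this flow is positive.

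*Each filter of a clean element has one of three states.* Consider the filter of $(v,\tau)$ with $v$ clean, and write $d=d_v$.

- If $f_{(q,q')}>0$, then $q$ sends flow both to $q'$ and to its outlet. By evenness, $f_{(q,q')}$ is within $d\eta$ of $d$.
- If $f_{(q,q')}<0$, then $q'$ sends flow both to $q$ and to its outlet. So $f_{(q,q')}$ is within $2d\eta$ of $-2d$.
- Otherwise $f_{(q,q')}=0$.

Thus $f_{(q,q')}$ is within $2d\eta$ of $d\,\xi_{v\tau}$ for some $\xi_{v\tau}\in\{1,0,-2\}$.

By conservation at $p$ and $q$, the flow on the first arc of the filter is within $2d\eta$ of $f_{(q,q')}$. By conservation at $q'$ and $p'$, the flow on the last arc is within $4d\eta$ of $f_{(q,q')}$. Both are therefore within $6d\eta$ of $d\,\xi_{v\tau}$.

*Each clean element selects one triple.* For a clean element $v$, conservation at $v$ and its auxiliary node gives

$$\Big|\sum_{\tau\ni v}\xi_{v\tau}-1\Big|\le3\cdot6\eta+\eta<1.$$

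The sum is an integer, so it equals 1. It has at most three terms, so a term $-2$ would make it nonpositive. Hence exactly one term is 1 and the others are 0. We say that $v$ *selects* the triple with $\xi_{v\tau}=1$.

*The selections agree.* If all elements of $\tau=(x,y,z)$ are clean, conservation at $\tau$ gives

$$|2\xi_{x\tau}-\xi_{y\tau}-\xi_{z\tau}|\le12\eta+6\eta+6\eta<1.$$

The three numbers lie in $\{0,1\}$, so they are equal.

Take the triples selected by the clean elements of $X$, and discard those containing an element that is not clean. An unclean element of $X$ costs us one triple, and one of $Y\cup Z$ costs at most three. So at least $m-3r$ triples remain. Each is selected by all three of its elements, so they form a matching.

It follows that $r\ge\delta_0m/3$. Since there are $2W<152m$ gates, at least a fraction $\delta_0/456$ of them are bad. □

**Proof of Theorem 3:** Since $R<\beta/\alpha$, there are rationals $u,u'>0$ with $\sigma(u')/\sigma(u)>R$. Choose $0<\varepsilon'<\min(\varepsilon,1)$ such that

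$$\frac{1-\varepsilon'}{1+\varepsilon'}\cdot\frac{\sigma(u')}{\sigma(u)}>R.$$

The parameters in Lemma 13 are absolute constants, and so is $\gamma<1$. We can therefore choose a constant $k$ with $K\ge\max(3/\varepsilon',\ \kappa u'/u)$. We then choose $L$ to be a constant multiple of $h$ with $\omega\le\varepsilon'$. The instance $I(H,k,L,u)$ in symmetric mode is plain and can be built in polynomial time.

If there is a perfect matching, Lemmas 12 and 8(b) give case (i), since $H$ is graded. If every matching has at most $(1-\delta_0)m$ triples, Lemma 13 and Lemma 8(c) and (d) give case (ii).

Now suppose that an algorithm finds weights within a factor $R/(1+\varepsilon)$ of the best. In the first case, its weights cost at most $R\,\Phi_{\rm OPT}$, so by Lemma 8(d) they violate (5). In the second case, all weights satisfy (5). The OSPF loads can be computed exactly and $K^5$ is rational, so (5) can be tested in polynomial time without evaluating $\varphi$. The algorithm thus solves the problem of Lemma 11. Any constant below $\beta/\alpha$ is at most $R/(1+\varepsilon)$ for a suitable choice of $R$ and $\varepsilon$.

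For acyclic instances, use directed mode. This only reduces the set of admissible flows, so Lemma 13 still applies. □

**Proof of Theorem 5:** Use the same gadget and the wide version of $I(H,k,k^2h,1)$. The statements about loads in Lemma 8(b) and (c) do not depend on the costs.

If there is a perfect matching, some weights keep every load within capacity and give total load at most $(1+1/k)M$. Their cost is at most $\alpha(1+1/k)M$.

For a negative instance, every weight setting satisfies (5). A gate arc with load $l>K$ costs at least $\beta(l-1)\ge\beta(1-1/K)l$. So any routing satisfying (5) costs at least $\beta(1-1/K)(1-3/K)M$.

The ratio between the two bounds tends to $\beta/\alpha$ as $k\to\infty$. Given an algorithm with a constant factor below $\beta/\alpha$, fix $k$ so that the ratio exceeds this factor. Testing (5) on the output of the algorithm then solves the problem of Lemma 11. □
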